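\documentclass[aps,prl,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\def\qed{\hfill$\Box$}

\begin{document}

\title{Exact search exponents and optimal restarts in multiscale random landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

A randomized search is stopped after $e^{nr}$ steps and restarted $e^{nu}$
times on the same instance. For the continuous random energy model we
determine the best energy that any query algorithm reaches in this way. It is
the infimum of the Parisi functional with two penalties, weighted by $r$ and
$u$, on the non-monotonicity of the order parameter. The formula interpolates
between the algorithmic threshold and the ground state. For smooth variance
profiles, rapid restarts are optimal at all energies precisely when the
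profile has at most one rising stretch. The same formula holds for branching
gradient searches of sublinear depth in spherical mixed $p$-spin glasses, in
the limit where the interaction orders spread over many scales. In that limit,
restarting any algorithm that makes a fixed polynomial number of linear
measurements can be slower than backtracking by an arbitrarily large factor in
the exponent.

\end{abstract}

\maketitle

Spin glass theory can now locate, in several random optimization problems, the
energy at which efficient search stops. For mixed $p$-spin models this
threshold is obtained by minimizing the Parisi functional without its usual
monotonicity constraint \cite{Subag,Montanari,EMS}, and for even mixtures no
Lipschitz algorithm passes it \cite{HS}. For the continuous random energy
model (CREM) \cite{BK}, Addario-Berry and Maillard \cite{ABM} found the
analogous threshold and proved that every algorithm needs exponential time
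beyond it. None of these results gives the exponent, or says how an
exponential amount of time is best spent.

The second question was raised by Montanari and Zecchina \cite{MZ}, alongside
the work of Cocco and Monasson \cite{CM}. Restarts were known to speed up
randomized search \cite{LSZ,Gomes}. Reference \cite{MZ} explained the gain by
large deviations and computed, non-rigorously, the exponent $\tau(\tau_R)$ of
the total time when each run is cut off at a time of exponent $\tau_R$. For
one vertex cover algorithm the best choice was $\tau_R^{\rm opt}=0$. Its
authors expected $\tau_R^{\rm opt}>0$ in other problems.

In this letter we compute $\tau(\tau_R)$ exactly for the CREM, on a typical
fixed instance and with the run optimized over all query algorithms. We obtain
the time exponent of every energy up to the ground state, and a criterion for
$\tau_R^{\rm opt}>0$. We then transfer the formula to isotropic spherical spin
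glasses with widely spread interaction orders, where no tree is given in
advance. To our knowledge, earlier rigorous work on the CREM concerns
thresholds \cite{ABM,Ho} and corrections to them for beam search \cite{LM}.

Fix a continuous increasing bijection $A$ of $[0,1]$. The CREM lives on the
binary tree of depth $n$. Each edge from depth $j-1$ to depth $j$ carries an
independent centered Gaussian of variance $n[A(j/n)-A((j-1)/n)]$, and $X(v)$
is the sum along the path from the root to $v$. We look for leaves of large
energy $X(v)/n$. A {\it run with cutoff $M$} is any randomized procedure that
adaptively queries $X$ at no more than $M$ vertices. It {\it reaches} $E$ if
it queries a leaf of energy at least $E$. Restarts use independent seeds and
the same instance. We write w.h.p.\ for probability tending to one, over both
instance and seeds, and we omit integer parts.

Two mechanisms limit such a search. Cut the tree into $m$ equal layers, and
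put $\ell=(\log 2)/m$ and $A_i=A(i/m)-A((i-1)/m)$. Level $t$ is the bottom of
layer $t$. A path gains $n\sqrt{2A_ib_i}$ in layer $i$ with probability about
$e^{-nb_i}$. The expected number of vertices at level $t$ which follow the
{\it profile} $b\in[0,\infty)^m$ is thus about $e^{nD_t}$, where
\begin{equation}
D_t=\sum_{i\le t}(\ell-b_i) .
\end{equation}

{\bf (I)} The paths must exist, which requires $D_t\ge0$ for all $t$.
Restarts cannot relax this static condition, since they do not redraw the
instance.

{\bf (II)} The paths must be found. If $D$ falls between levels $s$ and $t$,
only a fraction $e^{-n(D_s-D_t)}$ of the vertices at level $s$ can be
continued. A run with cutoff $e^{nr}$ tries at most $e^{nr}$ of them and must
rely on a rare event for the rest. The costs of successive falls add up to
\begin{equation}
\Lambda_r(D)=\sup_{s_1<t_1\le s_2<t_2\le\cdots}\ \sum_j
\left(D_{s_j}-D_{t_j}-r\right) ,
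\label{Lambda}
\end{equation}
where the supremum is over finite, possibly empty, families. We call $b$
{\it feasible} if $D\ge0$ and $\Lambda_r(D)\le u$. Lowering entries of $b$
preserves feasibility.

These turn out to be the only obstructions. The result is simplest in dual
form. For $h:[0,1]\to(0,\infty)$ of bounded variation and bounded away from
zero, let
\begin{equation}
\cP(h)=\int_0^1\frac{dA(t)}{2h(t)}+\log2\int_0^1h(t)\,dt .
\end{equation}
This is the zero temperature Parisi functional with order parameter $1/h$. Let
$V(h)$ be the total upward variation of $h$, and let
$O(h)=\sup_{s\le t}[h(t)-h(s)]$ be its largest rise. Define
\begin{equation}
F(r,u)=\inf_h\,\left\{\cP(h)+r\,V(h)+u\,O(h)\right\} .
\label{Main}
\end{equation}

\medskip
{\bf Theorem 1.} {\it In the CREM, fix $r,u\ge0$ and $\delta>0$, and let
$n\to\infty$.

(a) For every run with cutoff $e^{nr}$, w.h.p.\ none of $e^{nu}$ restarts
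reaches $F(r,u)+\delta$.

(b) There is a depth-first run with cutoff $e^{n(r+\delta)}$ such that w.h.p.\
one of $e^{n(u+\delta)}$ restarts reaches $F(r,u)-\delta$.}
\medskip

The function $F$ is concave and nondecreasing, so it increases strictly in $u$
until it saturates, which happens at the ground state energy. For a target $E$
below that energy the optimal time exponent is therefore
\begin{equation}
\tau(\tau_R)=\tau_R+\inf\{u\ge0:\,F(\tau_R,u)\ge E\} .
\label{Tau}
\end{equation}
A long run can imitate several short ones, so we let $\tau_R^{\rm opt}$ denote
the smallest minimizer of Eq.~(\ref{Tau}).

\medskip
{\bf Corollary.} {\it Suppose that $a=A'$ is positive and continuously
differentiable. Let $h_*=\sqrt{a/(2\log2)}$, and let $\hat A$ be the least
concave majorant of $A$, with derivative $\hat a$.

(i) As $r,u\to0$, $F(r,u)=\int_0^1\sqrt{2a\log2}+rV(h_*)+uO(h_*)+o(r+u)$.

(ii) $F(0,\tau)=F(\tau,0)$ for all $\tau$ if and only if, for some $s\le t$,
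$a$ is nonincreasing on $[0,s]$ and on $[t,1]$ and nondecreasing on $[s,t]$.

(iii) $F(r,u)$ equals the ground state energy
$E_{GS}=\int_0^1\sqrt{2\hat a\log2}$ of Ref.~\cite{BK} if and only if
$u\ge\Lambda_r(D^*)$, where $D^*=(\log2)(\hat A-A)/\hat a$.}
\medskip

For instance, if $D^*$ consists of single-peaked humps separated by zeros,
with heights $d_1\ge d_2\ge\cdots$, then approaching the ground state costs
\begin{equation}
\tau(\tau_R)=\tau_R+\sum_i(d_i-\tau_R)_+ .
\end{equation}
The highest hump fixes the optimal time exponent, $d_1$, and the second
highest fixes the cutoff, $\tau_R^{\rm opt}=d_2$. The profile
\begin{equation}
a(t)=1-\tfrac12\sin(2\pi Jt)
\label{Example}
\end{equation}
has $J$ equal humps. Rapid restarts then multiply the optimal exponent by $J$.

We start the proofs by relating Eq.~(\ref{Main}) to {\bf (I)} and {\bf (II)}.
Let $F_m$ be the infimum in Eq.~(\ref{Main}) over functions equal to a
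constant $h_i$ on each layer. Sampling $h$ on the grid does not increase $V$
or $O$, and changes $\cP$ by $o(1)$ as $m\to\infty$, by dominated convergence.
Hence $F=\inf_mF_m$.

\medskip
{\bf Lemma 1.} {\it The maximum of $\sum_i\sqrt{2A_ib_i}$ over feasible
profiles is $F_m$. Moreover, for every feasible $b$ there are
$\beta_i\in[0,\ell]$ such that, for all $s\le t$,}
\begin{equation}
\sum_{s<i\le t}(\beta_i-b_i)\le r ,\qquad
\sum_{i\le t}(b_i-\beta_i)\le u .
\label{Beta}
\end{equation}

{\it Proof.} Let $b$ be feasible. Put $w_0=0$, and let $w_i$ be the point of
$[0,r]$ nearest to $w_{i-1}+\ell-b_i$. Write
\[
w_i=w_{i-1}+\ell-b_i-\mu_i+\lambda_i ,\qquad
\mu_i,\lambda_i\ge0,\quad\mu_i\lambda_i=0 .
\]
Then $\mu_i\le\ell$. Since $D\ge0$, induction gives $w_i\le D_i$, so
$B_t=D_t-w_t=\sum_{i\le t}(\mu_i-\lambda_i)$ is nonnegative. Every index with
$\lambda_i>0$ is therefore preceded by an index $s$ with $\mu_s>0$. Group the
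former indices according to the last such $s$. If $t$ is the last index of a
group, then $w_s=r$ and $w_t=0$, so the $\lambda_i$ of the group sum to
$D_s-D_t-r$. The intervals $(s,t]$ are disjoint, whence
$\sum_i\lambda_i\le u$. Now $\beta_i=\ell-\mu_i$ satisfies Eq.~(\ref{Beta}),
because $\beta_i-b_i=w_i-w_{i-1}-\lambda_i$.

For any sequence with $D_0=0$ write
\[
\langle h,D\rangle=\sum_ih_i(D_{i-1}-D_i)
=\sum_{0<i<m}D_i(h_{i+1}-h_i)-D_mh_m .
\]
By the arithmetic-geometric mean inequality,
\begin{equation}
\sum_i\sqrt{2A_ib_i}\le\sum_i\Big(\frac{A_i}{2h_i}+h_ib_i\Big)
=\cP(h)+\langle h,D\rangle .
\label{AMGM}
\end{equation}
We have $\langle h,w\rangle\le rV(h)$. If $\underline h$ is the running
minimum of $h$, then $\langle\underline h,B\rangle\le0$ and
$\langle h-\underline h,B\rangle\le O(h)\sum_i\lambda_i\le uO(h)$. So the
maximum is at most $F_m$.

Conversely, consider the compact convex set of sums $D=w+B$ with $w_0=B_0=0$,
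$0\le w_i\le r$, $0\le B_i\le u$ and $\sum_i(B_{i-1}-B_i)_+\le u$. Its
elements satisfy $D\ge0$ and $\Lambda_r(D)\le u$. Given $h$, take $w_i=r$ when
$h_{i+1}>h_i$, take $B_i=u$ for $s\le i<t$, where $h_t-h_s=O(h)$, and set all
other entries to zero. This gives $\langle h,D\rangle=rV(h)+uO(h)$. The right
side of Eq.~(\ref{AMGM}) is convex in $h$ and affine in $D$. By the minimax
theorem \cite{Sion}, some $D$ in the set has
$\inf_h[\cP(h)+\langle h,D\rangle]\ge F_m$. Put $b_i=\ell-D_i+D_{i-1}$. The
infimum would be $-\infty$ if some $b_i$ were negative. So $b$ is feasible,
and the infimum equals $\sum_i\sqrt{2A_ib_i}$. \qed

\medskip
{\it Proof of Theorem 1(a).} Fix $m$ with $F_m<F+\delta/2$. For a leaf write
$X=\sum_i\sqrt{nA_i}\,g_i$, where $g_i$ is its standardized increment in layer
$i$. Say that a path {\it follows} $b$ in layer $i$ if $b_i=0$ or
$g_i\ge\sqrt{2nb_i}$. This has probability at most $e^{-nb_i}$. We claim that,
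for each fixed infeasible $b$, w.h.p.\ no restart queries a leaf that follows
$b$ in all layers.

If some $D_t<0$, then w.h.p.\ no such leaf exists, by the first moment at
level $t$. Otherwise choose intervals $(s_j,t_j]$, $j\le J$, for which the sum
in Eq.~(\ref{Lambda}) exceeds $u$. Call a vertex at level $s_j$ {\it lucky} if
some path from it to level $t_j$ follows $b$. This has probability at most
$\pi_j=e^{-n(D_{s_j}-D_{t_j})}$. A run {\it enters} a vertex when it first
queries a strict descendant of it. Let $\cE_j$ be the event that the run
enters a lucky vertex at level $s_j$ whose ancestors at levels
$s_1,\dots,s_{j-1}$ are lucky, and let $\cE_0$ be the sure event.

Condition on the seed and on all edges above level $s_j$. Each query enters at
most one vertex of that level, and the edges below this vertex are independent
of all earlier answers. Hence $\P(\cE_j)$ is at most $\pi_j$ times the
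expected number of entered vertices at level $s_j$ with lucky ancestors. That
number is at most $e^{nr}$, and it vanishes outside $\cE_{j-1}$. Thus
\begin{equation}
\P(\cE_j)\le\pi_j\,e^{nr}\,\P(\cE_{j-1}) .
\label{Recursion}
\end{equation}
Querying a leaf that follows $b$ implies $\cE_J$, and $e^{nu}\P(\cE_J)\to0$.
This proves the claim.

Given a leaf, let $b_i$ be the largest element of
$\{0,\eta,2\eta,\dots,1\}$ not exceeding $(g_i)_+^2/2n$, where $1/\eta$ is an
integer. There are finitely many such profiles, so w.h.p.\ every queried leaf
has a feasible one. Then $b_i\le\log2<1$, and Lemma 1 gives
$X/n\le\sum_i\sqrt{2A_i(b_i+\eta)}\le F_m+\sqrt{2m\eta}$. Take $\eta$ small.
\qed

\medskip
The matching algorithm is a pruned depth-first search with a prescribed random
branching in each layer. We analyze it under weaker independence than the CREM
provides, since this will be needed for spin glasses. Write
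$\|W\|_k=(\E W^k)^{1/k}$.

\medskip
{\bf Lemma 2.} {\it Fix $r,u\ge0$ and $\delta>0$. For every large $m$ and
every integer $k\ge2$ there are $\gamma>0$ and numbers
$\theta_1,\dots,\theta_m$, with $\sum_i\sqrt{A_i}\,\theta_i\ge F(r,u)-\delta$,
such that the following holds as $n\to\infty$.

Take a tree of depth $m$ with $Q\ge e^{n(\ell-\gamma)}$ children per internal
vertex, whose non-root vertices carry jointly Gaussian standard variables
$g(v)$. Suppose that different depths are independent, and that vertices of
equal depth with different parents have correlation at most $\gamma$. Then
there is a depth-first run, inspecting $W$ vertices with
$\|W\|_k\le e^{n(r+\delta)}$, such that w.h.p.\ one of $e^{n(u+\delta)}$
restarts finds a path $v_1,\dots,v_m$ with $g(v_i)\ge\theta_i\sqrt n$ for all
$i$.}

\medskip
{\it Proof.} Start from a maximizer $b$ in Lemma 1, and note that
$\sum_ib_i\le\log2$. Replace each $b_i$ by $\min(b_i,\delta/4)$. This affects
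at most $4/\delta$ entries and costs at most $(4/\delta)\max_i\sqrt{2A_i}$ in
energy. Next remove a total of $\ell$ from the earliest entries, or all of $b$
if less is available. By Cauchy--Schwarz this costs at most $\sqrt{2\ell}$.
For large $m$ we have $\ell\le\delta/4$, and the new feasible profile
satisfies
\begin{equation}
\sum_i\sqrt{2A_ib_i}\ge F-\frac\delta2 ,\qquad b_i\le\frac\delta4 ,\qquad
\sum_{i\le s+1}b_i\le\ell s\quad(0\le s\le m) ,
\label{Slack}
\end{equation}
with $b_{m+1}=0$. Take $\beta$ from Lemma 1 for this profile. Put
$\theta_i=\sqrt{2b_i}-\eta$ with $0<\eta\sqrt m\le\delta/2$, and
$Q_i=\min(Q,\lceil e^{n\beta_i}\rceil)$. Thus
$e^{n(\beta_i-\gamma)}\le Q_i\le2e^{n\beta_i}$.

The seed selects a subtree in which each vertex of depth $i-1$ has $Q_i$
children, chosen uniformly without replacement. The root is {\it live}. The
run inspects the selected children of every live vertex, and a child $v$ of
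depth $i$ is live if $g(v)\ge\theta_i\sqrt n$.

For $j\le k$ vertices of equal depth with distinct parents, and $x\ge0$, the
Gaussian tail bound for their sum gives
\begin{equation}
\P\big(\text{all $j$ variables are}\ge x\big)\le
\exp\Big\{-\frac{jx^2}{2(1+k\gamma)}\Big\} .
\label{Tail}
\end{equation}

We first bound the running time. The root paths of $k$ selected vertices form
a marked tree with one of finitely many shapes. A shape with $j_i$ vertices at
depth $i$ arises from at most $\prod_iQ_i^{j_i}$ tuples. Its non-root vertices
split into at most $k$ descending paths, so $\sum_ij_i(\beta_i-b_i)\le kr$ by
Eq.~(\ref{Beta}). Keep the liveness condition for only one child of each
parent. This drops at most $k-1$ conditions in all. By Eq.~(\ref{Tail}), the
tuple is live with probability at most
$\exp\{-n(\sum_ij_ib_i-k\delta/4-\epsilon)\}$, where $\epsilon\to0$ as
$\eta,\gamma\to0$. Hence the number $L$ of live vertices satisfies
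$\|L\|_k\le e^{n(r+\delta/2)}$ for small $\eta,\gamma$ and large $n$. The
bound on $W$ follows from $W\le3e^{n\ell}L$.

We turn to success. Let $R=e^{n(u+\delta)}$. Let $Z$ count the pairs (restart,
selected leaf) whose path has $g(v_i)\ge\sqrt{2nb_i}$ for all $i$. One leaf
has this property with probability $\pi=\exp\{-n\sum_ib_i+o(n)\}$. If two
leaves have their last common ancestor at depth $s$, their ancestors at depths
$i\ge s+2$ have different parents. By Eq.~(\ref{Tail}), both have the property
with probability at most
$\pi^2\exp\{n\sum_{i\le s+1}b_i+c\gamma n\}$, where $c=c(m,k)$. Two
independent uniformly chosen pairs share their ancestor at depth $s$ with
probability at most $(RQ_1\cdots Q_s)^{-1}+Q^{-s}$. Therefore
\[
\frac{\E Z^2}{(\E Z)^2}\le\sum_{s=0}^m
\Big(\frac1{RQ_1\cdots Q_s}+\frac1{Q^s}\Big)
\exp\Big\{n\sum_{i\le s+1}b_i+c\gamma n\Big\}
\le2(m+1)\,e^{(c+m)\gamma n} ,
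\]
by Eqs.~(\ref{Beta}) and (\ref{Slack}). The conditional mean of $Z$ does not
depend on the seeds. W.h.p.\ over the seeds its conditional second moment is
at most $n\E Z^2$. If $\gamma$ is small compared with $\eta$, such seeds have
$\P(Z>0\,|\,\text{seeds})\ge e^{-n\eta^2/8}$.

For fixed seeds, let $f$ be the maximum over selected leaves of
$\min_i[g(v_i)-\sqrt{2nb_i}]$. This is a $1$-Lipschitz function of a standard
Gaussian vector, so each of its tails at distance $x$ from the mean is at most
$e^{-x^2/2}$ \cite{BLM}. Since $Z>0$ means $f\ge0$, the mean is at least
$-\eta\sqrt n/2$. Hence w.h.p.\ $f\ge-\eta\sqrt n$, and some selected path is
live throughout. \qed

\medskip
{\it Proof of Theorem 1(b).} Apply Lemma 2, with $\delta/2$ in place of
$\delta$, to the standardized layer increments. Choose $k$ with
$k\delta/2>u+\delta$. By Markov's inequality, w.h.p.\ no restart hits the
cutoff $e^{n(r+\delta)}$. \qed

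\medskip
{\it Proof of the Corollary.} (i) The upper bound follows by taking $h=h_*$.
For the lower bound, take $h$ within $(r+u)^2$ of the infimum. Then
$\cP(h)-\cP(h_*)=\log2\int(h-h_*)^2/h$ is nonnegative and tends to zero, so
along subsequences $h\to h_*$ almost everywhere. As $h_*$ is continuous,
$\liminf V(h)\ge V(h_*)$ and $\liminf O(h)\ge O(h_*)$.

(ii) Always $O\le V$, so $F(0,\tau)\le F(\tau,0)$. The stated shape is
equivalent to $V(h_*)=O(h_*)$, so it is necessary by (i). Assume it holds.
Given $h$ with running minimum $\underline h$, put
\[
\tilde h=\underline h+\min\{O(h),(h_*-\underline h)_+\} .
\]
This is the point nearest to $h_*$ in the interval
$[\underline h,\underline h+O(h)]$, which contains $h$. Hence
$\cP(\tilde h)\le\cP(h)$. On $[0,s]$ and on $[t,1]$, $\tilde h$ is the median
of three nonincreasing functions. On $[s,t]$ it is a nonincreasing function
plus a nondecreasing one with values in $[0,O(h)]$. Thus $V(\tilde h)\le O(h)$,
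which gives $F(\tau,0)\le F(0,\tau)$.

(iii) The function $\hat h=\sqrt{\hat a/(2\log2)}$ is nonincreasing and is
constant on each component of $\{\hat A>A\}$. Hence $F\le\cP(\hat h)=E_{GS}$.
Put $b^*=(\log2)\,a/\hat a$. For an integrable function $b\ge0$, with
$D(t)=\int_0^t(\log2-b)$, expanding the square gives
\begin{equation}
\int\sqrt{2ab}=E_{GS}-\int\hat h\,dD-\int\hat h\,(\sqrt b-\sqrt{b^*})^2 .
\label{Square}
\end{equation}
For $b=b^*$ we have $D=D^*\ge0$ and $\int\hat h\,dD^*=0$. If
$\Lambda_r(D^*)\le u$, the integrals of $b^*$ over the layers form a feasible
profile. Cauchy--Schwarz then gives $F_m\ge E_{GS}$ for every $m$.

Conversely, let $F=E_{GS}$. Take a maximizer in Lemma 1 and put
$b(t)=b_ia(t)/A_i$ in layer $i$. Then $\int\sqrt{2ab}=F_m\ge E_{GS}$. Also
$D\ge-\ell$ everywhere, so $\int\hat h\,dD\ge-\ell\hat h(0)$. By
Eq.~(\ref{Square}), $\sqrt b\to\sqrt{b^*}$ in $L^2$ as $m\to\infty$. Thus
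$D\to D^*$ uniformly, and the bound $u$ on each sum in Eq.~(\ref{Lambda})
passes to the limit. \qed

\medskip
We now apply the same scheme to a landscape with no built-in hierarchy. On the
unit sphere of $\R^N$ consider the mixed $p$-spin Hamiltonian
\begin{equation}
H(x)=\sqrt N\sum_{p=2}^{4^K}c_p\,\langle G^{(p)},x^{\otimes p}\rangle ,
\qquad\sum_pc_p^2=1 ,
\end{equation}
where the tensors $G^{(p)}$ have independent standard Gaussian entries. The
coefficients depend on $K$ but not on $N$, and we assume that
\begin{equation}
\lim_{K\to\infty}\ \sum_{p\le4^{Kt}}c_p^2=A(t)\qquad(0\le t\le1) .
\label{Spread}
\end{equation}
An example is $c_p^2\propto a(K^{-1}\log_4p)/p$. Fyodorov and Bouchaud
\cite{FB} showed that such multiscale potentials have the statics of
generalized random energy models. Put $n=NK$ and $X=\sqrt K\,H$, and again
measure energy by $X/n$. We let $N\to\infty$ at fixed $K$.

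The input now has polynomial size, so an unrestricted exponential number of
queries would reveal all of it. We consider two restricted classes.

A {\it branching search} builds a finite rooted tree of depth $o(N)$. Each
node queries a point of $\R^N$ and receives the value and the gradient there
of every homogeneous part of $H$. The number of children of a node, and their
query points, are arbitrary measurable functions of the seed, of the address
of the node, and of the answers along its branch. Branches may thus be pruned
or cloned according to what they have seen, but they do not exchange
information. We write $W$ for the number of nodes. The search reaches the
energy of its best query point on the sphere.

An {\it $N^C$-measurement run} adaptively observes at most $N^C$ arbitrary
linear functionals of the couplings, computes without restriction, and outputs
a point of the sphere. Single couplings, values of $H$ and partial derivatives
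of any order are all such functionals.

\medskip
{\bf Theorem 2.} {\it Assume Eq.~(\ref{Spread}). Fix $r,u\ge0$, $\delta>0$
and $C\ge1$. For every large integer $k$ there is $K_0$ such that, for each
$K\ge K_0$, the following hold as $N\to\infty$.

(a) For every branching search with $\|W\|_k\le e^{nr}$, w.h.p.\ none of
$e^{nu}$ restarts reaches $F(r,u)+\delta$. When $u=0$ it suffices that
$\E W\le e^{nr}$.

(b) There is a branching search with $\|W\|_k\le e^{n(r+\delta)}$ such that
w.h.p.\ one of $e^{n(u+\delta)}$ restarts reaches $F(r,u)-\delta$.

(c) For every $N^C$-measurement run, w.h.p.\ none of $e^{nu}$ restarts reaches
$F(0,u)+\delta$.}
\medskip

For the profile (\ref{Example}) we have $V(h_*)=J\,O(h_*)$, so
$F(\tau,0)>F(0,(J-1)\tau)$ for small $\tau$. Given $C$, $J$ and a small
$\delta$, parts (b) and (c) thus provide a fixed finite mixture, and an energy,
which backtracking reaches with $e^{n(\tau+3\delta)}$ queries in all, while
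$e^{n(J-1)\tau}$ restarts of any $N^C$-measurement run fail to reach it.

The proof replaces the layers of the tree by ranges of $p$. Fix $m$ and a
small $\gamma>0$, and take $K$ large depending on both. Put
$\eps_i=2^{-Ki/m}$. For $1\le i\le m$, block $i$ consists of the orders
\[
4^{\sqrt K}\eps_{i-1}^{-2}\le p\le4^{-\sqrt K}\eps_i^{-2} ,
\]
and block $0$ consists of all the others. Then
$X=\sum_{i=0}^m\sqrt{nA_i'}\,g_i$, where the $g_i$ are independent Gaussian
polynomials of unit variance on the sphere and $A_i'$ is the sum of $c_p^2$
over block $i$. By Eq.~(\ref{Spread}) and the continuity of $A$, we have
$A_0'\to0$ and $A_i'\to A_i$ as $K\to\infty$. W.h.p., for all $i\ge1$,
\begin{align}
\sqrt{A_0'}\,|g_0(x)|&\le\gamma\sqrt n &&\text{if }|x|=1 ,\label{R0}\\
|g_i(x)-g_i(y)|&\le\gamma\sqrt n &&\text{if }|x|=|y|=1,\ |x-y|\le\eps_i ,
\label{R1}\\
|g_i(x)+\nabla g_i(x)\cdot y|&\le\gamma\sqrt n
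&&\text{if }|x|^2\le1-\eps_{i-1}^2/4,\ |y|\le1 .\label{R2}
\end{align}
Indeed, the standard deviations of these three Gaussian processes are at most
$\sqrt{A_0'}$, $2^{-\sqrt K}$ and $2\cdot4^K\exp(-4^{\sqrt K}/16)$. All are
bounded by some $\sigma=\sigma(K)\to0$. Each process is indexed by a bounded
subset of $\R^{2N}$, and its canonical metric is at most $e^{cK}$ times the
Euclidean one, with $c$ absolute. Dudley's entropy integral bounds the
expected supremum by a constant times $\sigma\sqrt{N(K+\log(1/\sigma))}$, which
is below $\gamma\sqrt n/2$ for large $K$. Gaussian concentration \cite{BLM}
gives Eqs.~(\ref{R0})--(\ref{R2}).

Let $\cN_t$ be a maximal $\eps_t/2$-separated subset of the sphere. A ball of
radius $\rho\ge\eps_t$ contains at most $(5\rho/\eps_t)^N$ of its points. The
unit ball of a subspace $U$ of dimension $o(N)$ is covered by $e^{o(N)}$ balls
of radius $\eps_s$. Since $(\eps_s/\eps_t)^N=e^{n\ell(t-s)}$, we get, for
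$s<t$ and large $K$,
\begin{equation}
|\cN_t|\le e^{n(\ell t+\gamma)} ,\qquad
\#\{y\in\cN_t:\ {\rm dist}(y,U)\le2\eps_s\}\le e^{n(\ell(t-s)+\gamma)} .
\label{Nets}
\end{equation}

{\it Proof of Theorem 2(b).} We place a tree of depth $m$ on the sphere. The
children of a point at depth $i-1$ are $Q$ points within $\eps_{i-1}/2$ of it,
at mutual distances at least $3\eps_i$. Comparing volumes, we may take
$Q\ge(c\,2^{K/m})^{N-1}\ge e^{n(\ell-\gamma)}$, with $c>0$ absolute. All
descendants of a point at depth $i$ lie within $\eps_i$ of it. Two points at
depth $i$ with different parents are therefore at distance between
$\eps_{i-1}$ and $1+2\eps_1<\sqrt2$. Their overlap lies in
$[0,1-\eps_{i-1}^2/2]$, so the correlation of $g_i$ between them is at most
$\exp(-4^{\sqrt K}/2)\le\gamma$.

Label each point $x$ of depth $i$ by $g_i(x)$ and apply Lemma 2 with
$\delta/2$. Its run is a branching search. By Eqs.~(\ref{R0}) and (\ref{R1}),
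the leaf it finds has energy at least
$\sum_{i\ge1}\sqrt{A_i'}(\theta_i-\gamma)-\gamma$. This exceeds $F-\delta$ for
small $\gamma$ and large $K$. \qed

\medskip
{\it Proof of Theorem 2(a).} Choose $m$ and the finite grid of profiles as in
the proof of Theorem 1(a), before choosing $k$, $\gamma$ and $K$. Say that a
point $x$ of the sphere follows $b$ if
$g_i(x)\ge\sqrt{2nb_i}+2\gamma\sqrt n$ whenever $b_i>0$. By the same rounding
argument and Eq.~(\ref{R0}), it suffices to show, for each infeasible $b$ in
the grid, that w.h.p.\ no point following $b$ is found.

Suppose that $D_t<0$. If $x$ follows $b$, then by Eq.~(\ref{R1}) the nearest
$y\in\cN_t$ has $g_i(y)\ge\sqrt{2nb_i}$ for all $i\le t$ with $b_i>0$. The
expected number of such $y$ is at most $e^{n(D_t+\gamma)}\to0$.

Otherwise choose intervals $(s_j,t_j]$, $j\le J$, whose terms in
Eq.~(\ref{Lambda}) are positive and sum to more than $u$. For a node $v$, let
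$U_v$ be the span of the query points on its branch, including its own. Let
$\Pi_v$ be the projection on the span of the query points of its strict
ancestors. Define
\[
g_i^v(y)=g_i(y)-g_i(\Pi_vy)-\nabla g_i(\Pi_vy)\cdot(y-\Pi_vy) .
\]
Call $v$ {\it $j$-lucky} if some $y\in\cN_{t_j}$ within $2\eps_{s_j}$ of $U_v$
has $g_i^v(y)\ge\sqrt{2nb_i}$ for all $i\in(s_j,t_j]$ with $b_i>0$. Let $\cE_j$
be the event that one branch contains, in order, nodes $v_1,\dots,v_j$ with
$v_l$ being $l$-lucky. These nodes may coincide.

On the event (\ref{R0})--(\ref{R2}), querying a point $x$ that follows $b$
implies $\cE_J$. To see this, let $v_j$ be the first node on the branch of $x$
with ${\rm dist}(x,U_{v_j})<\eps_{s_j}$, and let $y\in\cN_{t_j}$ be nearest to
$x$. Then $y$ is within $2\eps_{s_j}$ of $U_{v_j}$, while
$|y-\Pi_{v_j}y|\ge\eps_{s_j}/2$. For $s_j<i\le t_j$, Eqs.~(\ref{R1}) and
(\ref{R2}) give $g_i^{v_j}(y)\ge g_i(x)-2\gamma\sqrt n$. So $v_j$ is
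$j$-lucky.

We use the standard fact that, after adaptive linear measurements of a
standard Gaussian vector, its component orthogonal to the measured directions
is still standard Gaussian. Fix an address $v$. Condition on the seed, on the
entire fields $g_1,\dots,g_{s_j}$, and on the answers at the strict ancestors
of $v$. This determines whether $v$ is in the tree, the space $U_v$, and the
$l$-luckiness of $v$ and its ancestors for all $l<j$. For $i>s_j$, the
measured tensors of block $i$ have at most one factor outside the range of
$\Pi_v$. The variable $g_i^v(y)$ collects the terms with at least two factors
$y-\Pi_vy$. For fixed $y$ these variables are therefore conditionally
independent centered Gaussians of variance at most one. By Eq.~(\ref{Nets}),
$v$ is $j$-lucky with conditional probability at most
$\pi_j=e^{-n(D_{s_j}-D_{t_j}-\gamma)}$.

Summing over addresses and using H\"older's inequality, we obtain the analogue
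of Eq.~(\ref{Recursion}):
\[
\P(\cE_j)\le\pi_j\,\E[W{\bf 1}_{\cE_{j-1}}]
\le\pi_j\,e^{nr}\,\P(\cE_{j-1})^{1-1/k} .
\]
Consequently
\[
-\frac1n\log\P(\cE_J)\ge
\Big(1-\frac1k\Big)^m\sum_j(D_{s_j}-D_{t_j}-r)-m\gamma ,
\]
which exceeds $u$ for large $k$ and small $\gamma$. A union bound over the
restarts concludes. If $u=0$, a single interval suffices, and
$\P(\cE_1)\le\pi_1\E W$. \qed

\medskip
General measurements need not be attached to points of the sphere. The next
lemma shows that they are nevertheless informative only on a small set. Write
$g_i(x)=\langle G_i,\phi_i(x)\rangle$, where $G_i$ is the vector of couplings
of block $i$ and $\phi_i(x)=\bigoplus_pc_px^{\otimes p}/\sqrt{A_i'}$, with $p$
ranging over that block.

\medskip
{\bf Lemma 3.} {\it Fix $C$ and $\kappa>0$. For large $K$, and then large $N$,
the following holds for $1\le i\le m$ and every orthogonal projection $\Pi$ of
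rank at most $2N^C$. At most $e^{n(\ell+\gamma)}$ points $y\in\cN_i$ satisfy
$|\Pi\phi_i(y)|>\kappa$.}

\medskip
{\it Proof.} By the volume bound preceding Eq.~(\ref{Nets}), it suffices to
show that these points contain no $\eps_{i-1}$-separated set $Y$ with
$|Y|\ge e^N$. Suppose they do. Let $z\in\R^N$ maximize
\[
\log\sum_{y\in Y}e^{z\cdot y}-\frac{|z|^2}{2\sqrt N} ,
\]
and sample $y,y'$ independently from $Y$ with weights proportional to
$e^{z\cdot y}$. Their mean is $\bar y=z/\sqrt N$, and maximality gives
\begin{equation}
\E\,e^{v\cdot(y-\bar y)}\le e^{|v|^2/(2\sqrt N)}\qquad(v\in\R^N) .
\label{SubG}
\end{equation}
Since $|z|\le\sqrt N$, each point has probability at most $e^{2\sqrt N-N}$.
Hence $|\bar y|^2=\E\,y\cdot y'\le1-\eps_{i-1}^2/2+o(1)$.

Take a unit vector $e_0$ with $\bar y=|\bar y|e_0$, and write $y=\alpha e_0+w$
with $w\perp e_0$, and likewise for $y'$. By Eq.~(\ref{SubG}), w.h.p.\
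$\alpha=|\bar y|+o(1)$, so $|w|^2\ge\eps_{i-1}^2/3$. Fix an integer $q>2C$.
Since $w\cdot w'=(y-\bar y)\cdot w'$, Eq.~(\ref{SubG}) also gives
$\E(w\cdot w')^{2q}\le c_qN^{-q/2}$, with $c_q$ depending only on $q$.

Split $\phi_i(y)=\phi^<(y)+\phi^\ge(y)$ according to whether a term has fewer
than $q$ factors $w$. Then $|\phi^<(y)|^2$ is an average, over the orders $p$
of block $i$, of $\P({\rm Bin}(p,|w|^2)<q)$. As
$p\eps_{i-1}^2\ge4^{\sqrt K}$, we have $\E|\phi^<(y)|<\kappa/2$ for large $K$
and $N$. For the other part,
$|\langle\phi^\ge(y),\phi^\ge(y')\rangle|\le2^{4^K}|w\cdot w'|^q$. The
Cauchy--Schwarz inequality for the Hilbert--Schmidt product yields
\[
\E|\Pi\phi^\ge(y)|^2\le
\Big[{\rm rank}(\Pi)\ \E\langle\phi^\ge(y),\phi^\ge(y')\rangle^2\Big]^{1/2}
\longrightarrow0\qquad(N\to\infty) .
\]
Thus $\E|\Pi\phi_i(y)|<\kappa$, a contradiction. \qed

\medskip
{\it Proof of Theorem 2(c).} Set $r=0$. As in part (a), we must exclude
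outputs that follow a fixed infeasible $b$, and the case $D_t<0$ is unchanged.
So assume that $\Lambda_0(D)=\sum_i(b_i-\ell)_+>u$.

Split every measurement into its components on the blocks, and let the run end
by measuring each $g_i$ at its output $x$. Let $\Pi_{i,t}$ be the projection on
the directions measured in block $i$ up to time $t$. It is known before the
$t$-th answer. Choose $\kappa<1/2$ with $\gamma^2/(2\kappa^2)>u+1$. Say that
$y\in\cN_i$ is {\it touched} at the first $t$ with
$|\Pi_{i,t}\phi_i(y)|>\kappa$.

The process $\langle G_i,\Pi_{i,t}\phi_i(y)\rangle$, stopped just before that
time, is a martingale with conditionally Gaussian increments of total variance
at most $\kappa^2$. Its final value exceeds $\gamma\sqrt n$ with probability
at most $e^{-n(u+1)}$. By Eq.~(\ref{Nets}), w.h.p.\ this happens for no $i$, no
$y$ and no restart.

Call time $t$ {\it $i$-lucky} if some $y$ touched at that time has
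$\langle G_i,(1-\Pi_{i,t-1})\phi_i(y)\rangle\ge\sqrt{2nb_i}$. The point of
$\cN_i$ nearest to $x$ is touched by the end of the run. Hence, by
Eq.~(\ref{R1}), an output following $b$ requires an $i$-lucky time for every
$i$ with $b_i>\ell$.

There are polynomially many choices for these times. Fix one, go through the
times in order, and reveal all of $G_i$ at the time assigned to $i$. Given
everything revealed earlier, the unmeasured part of $G_i$ is standard Gaussian.
By Lemma 3, this time is $i$-lucky with conditional probability at most
$e^{-n(b_i-\ell-\gamma)}$. A run therefore has all the required lucky times
with probability at most $e^{-n(\Lambda_0(D)-m\gamma)+o(n)}$. For small
$\gamma$, a union bound over the restarts concludes. \qed

\medskip
In both models the cost of a target energy is set by the falls of the entropy
$D$ along the best route to it. Backtracking pays for the largest fall, rapid
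restarts pay for the sum of all falls, and Eq.~(\ref{Main}) covers every cutoff
in between. Both outcomes contemplated in Ref.~\cite{MZ} therefore occur, and
the Corollary tells them apart. For spin glasses our formula is exact only as
$K\to\infty$. We have not determined the exponent for a fixed mixture, and we
prove nothing here about sparse problems such as vertex cover.

Several ingredients are borrowed. The restart problem and the distinction
between static and dynamical rare events come from Refs.~\cite{MZ,CM}.
Condition {\bf (I)} is classical for branching random walks \cite{Mallein}.
Exposing a fresh subtree when it is first entered is the method of
Ref.~\cite{ABM}, which we apply to several intervals at once and with sharp
constants. Pruned search of random trees goes back to Ref.~\cite{KP}, and the
advantage of cloning successful runs to Ref.~\cite{AV}. The quantity
(\ref{Lambda}) is a truncated variation, whose relation to reflection in an
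interval is known \cite{Loch}. The tilt in Lemma 3 is in the spirit of
Ref.~\cite{Eldan}.

\begin{thebibliography}{99}
\bibitem{Subag} E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).
\bibitem{Montanari} A. Montanari, Proc. FOCS 2019, 1417.
\bibitem{EMS} A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. {\bf 49},
2922 (2021).
\bibitem{HS} B. Huang and M. Sellke, ``Tight Lipschitz hardness for optimizing
mean field spin glasses'', arXiv:2110.07847.
\bibitem{BK} A. Bovier and I. Kurkova, Ann. Inst. H. Poincar\'e Probab.
Statist. {\bf 40}, 481 (2004).
\bibitem{ABM} L. Addario-Berry and P. Maillard, ``The algorithmic hardness
threshold for continuous random energy models'', arXiv:1810.05129.
\bibitem{MZ} A. Montanari and R. Zecchina, ``Boosting search by rare events'',
cond-mat/0112142; Phys. Rev. Lett. {\bf 88}, 178701 (2002).
\bibitem{CM} S. Cocco and R. Monasson, Phys. Rev. E {\bf 66}, 037101 (2002).
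\bibitem{LSZ} M. Luby, A. Sinclair and D. Zuckerman, Inform. Process. Lett.
{\bf 47}, 173 (1993).
\bibitem{Gomes} C. P. Gomes, B. Selman, N. Crato and H. Kautz, J. Automated
Reasoning {\bf 24}, 67 (2000).
\bibitem{Ho} F.-H. Ho, ``Sampling from the Gibbs measure of the continuous
random energy model and the hardness threshold'', arXiv:2308.00857.
\bibitem{LM} A. Legrand and P. Maillard, ``Time-inhomogeneous $N$-particle
branching Brownian motion and the continuous random energy model'', preprint
(2024).
\bibitem{Sion} M. Sion, Pacific J. Math. {\bf 8}, 171 (1958).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it Concentration
Inequalities} (Oxford University Press, 2013), Chaps. 5 and 13.
\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, J. Phys. A {\bf 41}, 324009
(2008).
\bibitem{Mallein} B. Mallein, Electron. J. Probab. {\bf 20}, no. 68 (2015).
\bibitem{KP} R. M. Karp and J. Pearl, Artif. Intell. {\bf 21}, 99 (1983).
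\bibitem{AV} D. Aldous and U. Vazirani, Proc. FOCS 1994, 492.
\bibitem{Loch} R. M. {\L}ochowski and P. Mi{\l}o\'s, Stochastic Process. Appl.
{\bf 123}, 446 (2013); R. M. {\L}ochowski and R. Ghomrasni, Math. Methods
Appl. Sci. {\bf 38}, 403 (2015).
\bibitem{Eldan} R. Eldan, Probab. Theory Related Fields {\bf 176}, 737 (2020).
\end{thebibliography}
\end{document}
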